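# Strong Consistency in the Two-Community Balanced Stochastic Block Model: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong consistency, the recovery of every community label with probability tending to one, is the main guarantee stated by Chen, Tang and Zhu (2026) for their profile-pseudo likelihood estimator in signed networks. Their theorem concerns two equal-sized communities and a fixed, balanced initial labeling correlated with the truth. We show that it is false as printed, because its class of initial parameters ignores edge signs and is otherwise too large. We then give a short proof of a corrected theorem, in which the initial parameters are symmetric, correctly oriented and bounded away from uninformative values. The corrected theorem needs only two of the three original signal conditions and gives a smaller error bound at every network size. Its proof uses one Chernoff bound and one deterministic inequality. When edge probabilities are at most 1/2, we also prove consistency with the algorithm's plug-in initial parameters and any number of inner EM iterations.

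## 1 Introduction

A *signed network* records both whether two nodes interact and whether the interaction is friendly or hostile. The stochastic block model (SBM) (Holland et al. 1983) describes how communities shape the first kind of information, and structural balance theory (Harary 1953) describes regularities in the second. The balanced stochastic block model (BSBM) of Chen et al. (2026) combines the two. Their Theorem 2 states that one iteration of a profile-pseudo likelihood algorithm recovers two communities exactly, even when connectivity alone carries no signal.

Exact recovery is well understood for several other procedures. Abbe et al. (2016) located its threshold in the binary SBM, and X. Wang et al. (2022) attained the threshold for signed graphs with a two-stage algorithm. For batch variational updates in binary networks, Sarkar et al. (2021) studied the role of initialization, and Liu et al. (2026) proved optimal error exponents from a spectral start. These results do not cover the estimator considered here.

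The closest work concerns pseudo-likelihood. Amini et al. (2013) introduced the analysis of one update from labels having a fixed overlap with the truth, and Cerqueira and Levina (2023) treated weighted networks. J. Wang et al. (2023) proposed the profile-pseudo likelihood and proved its strong consistency for binary networks. They first treat a directed model and then transfer the result to the undirected model by a coupling, under an extra restriction on the ratio of the edge probabilities. The version of Chen et al. (2026) available to us does not include the proof of its Theorem 2, so this binary result is our point of comparison.

This paper makes three contributions for two equal-sized communities and fixed, balanced initial labels.

1. We show that Theorem 2 of Chen et al. (2026) is false as printed, with or without inner EM iterations (Proposition 1). A proof of the literal statement is therefore impossible.
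2. We change the class of initial parameters and prove the stated probability bound, and a stronger one, for the same model and one-step estimator (Theorem 1). The proof needs no directed model, no coupling and no additional signal condition.
3. When edge probabilities are at most 1/2, we prove strong consistency of a complete outer iteration, including from the algorithm's plug-in parameters (Theorem 2).

Several ingredients are borrowed. The corrected class is a signed version of the class of J. Wang et al. (2023). Writing a two-class update as a matrix product followed by a sigmoid, and showing that the sigmoid saturates, are familiar devices; see Sarkar et al. (2021). The tail bound uses the method of Chernoff (1952). The brevity comes from two observations. Every random quantity in the proof of Theorem 1 involves a single row of the adjacency matrix, so dependence between rows is irrelevant. The required inequalities are also linear in the log-likelihood ratio, so uniformity over initial parameters is automatic.

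Sections 2 and 3 describe the model and the estimator, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices. The proof of Theorem 1 is Appendix A and uses neither of the others.

## 2 Balanced Stochastic Block Model

Let $n=2m$. We code the two communities as $\pm1$, abbreviated to $\pm$ in subscripts. The true labels form a vector $\mathbf z\in\{\pm1\}^n$ with $\mathbf 1^\top\mathbf z=0$. The adjacency matrix $\mathbf A\in\{-1,0,1\}^{n\times n}$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with law $p$ within communities and law $q$ between them, where

$$
p(\pm1)=\frac{a(1\pm c)}{n},\qquad q(\pm1)=\frac{b(1\mp d)}{n},\qquad 0\le b\le a\le m,\quad c,d\in[0,1].
$$

Thus $a/m$ and $b/m$ are the edge probabilities, while $c$ and $d$ measure the information in the signs.

For $x\in\{-1,0,1\}$, put

$$
\Delta_x=n\{p(x)-q(x)\},\qquad \Sigma_x=n\{p(x)+q(x)\}.
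$$

The signals carried by positive and negative edges are

$$
S_\pm=\frac{\Delta_\pm^2}{\Sigma_\pm}=\frac{\{a(1\pm c)-b(1\mp d)\}^2}{a(1\pm c)+b(1\mp d)}.
$$

We will use the elementary relations

$$
\sum_x\Delta_x=0,\qquad \Delta_\pm=(a-b)\pm(ac+bd),\qquad \Sigma_+\ge a,\qquad \Sigma_\pm\le 3a. \tag{1}
$$

## 3 Maximum Profile-Pseudo Likelihood Estimation

A parameter $\Omega=(\boldsymbol\pi,\mathbf P,\mathbf Q)$ consists of class proportions, edge probabilities, and probabilities that an edge is positive. It assigns to block $(k,\ell)$ the law

$$
F_{k\ell}(1)=P_{k\ell}Q_{k\ell},\qquad F_{k\ell}(-1)=P_{k\ell}(1-Q_{k\ell}),\qquad F_{k\ell}(0)=1-P_{k\ell}.
$$

Given initial labels $\mathbf e\in\{\pm1\}^n$, the algorithm of Chen et al. (2026) uses the following updates.

**Inner iterations.** The E-step computes the posterior probabilities

$$
\tau_{ik}\propto\pi_k\prod_{j=1}^nF_{ke_j}(A_{ij}). \tag{2}
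$$

The M-step computes

$$
\pi_k=\frac1n\sum_i\tau_{ik},\qquad F_{k\ell}(x)=\frac{\sum_{i,j}\tau_{ik}\,I(e_j=\ell,\ A_{ij}=x)}{\sum_{i,j}\tau_{ik}\,I(e_j=\ell)}, \tag{3}
$$

and then imposes balance. For two communities, equations (8)–(10) of Chen et al. (2026) reduce to a *truncation* of $\mathbf Q$. Each $Q_{kk}$ becomes $\max(Q_{kk},1/2)$. If $Q_{+-}$ and $Q_{-+}$ lie on opposite sides of $1/2$, one of them is reset to $1/2$. The algorithm's *plug-in* initial value $\widehat\Omega$ is (3) with $\tau_{ik}=I(e_i=k)$ and no truncation.

**Outer iterations.** The labels are updated by

$$
\hat z_j=\arg\max_{\ell\in\{\pm1\}}\sum_{i=1}^n\sum_k\tau_{ik}\log F_{k\ell}(A_{ij}), \tag{4}
$$

with $0\log 0=0$ and ties resolved in favor of $+1$.

The *one-step estimator* $\hat{\mathbf z}(\mathbf e,\Omega)$ applies (2) and then (4) at the initial parameter $\Omega$. This follows the description in Section 4 of Chen et al. (2026) and equation (9) of J. Wang et al. (2023). We write $\hat{\mathbf z}_T(\mathbf e,\Omega)$ for the output when $T$ full inner iterations precede (4), and set $\hat{\mathbf z}_0=\hat{\mathbf z}$.

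**A matrix form.** Call $\Omega$ *symmetric* if $\pi_\pm=1/2$, $F_{++}=F_{--}=\hat p$ and $F_{+-}=F_{-+}=\hat q$, where $\hat p$ and $\hat q$ are strictly positive. Define

$$
w(x)=\log\frac{\hat p(x)}{\hat q(x)},\qquad W_{ij}=w(A_{ij}),\qquad t_i=\tau_{i+}-\tau_{i-}.
$$

Then $\log F_{k\ell}=\frac12\log(\hat p\hat q)+\frac12k\ell\,w$. Hence the log-odds in (2) equal $(\mathbf W\mathbf e)_i$, and the two criteria in (4) differ by $(\mathbf W\mathbf t)_j$. With functions applied entrywise,

$$
\mathbf t=\tanh(\mathbf W\mathbf e/2),\qquad \hat{\mathbf z}=\operatorname{sign}(\mathbf W\mathbf t). \tag{5}
$$

## 4 Strong Consistency

Let $\gamma\in(0,1)\setminus\{1/2\}$ and $g=|2\gamma-1|$. As in Chen et al. (2026), $\mathbf e$ is throughout a nonrandom labeling that agrees with $\mathbf z$ on exactly $\gamma m$ nodes of each community. Their class of initial parameters is

$$
\mathcal P_\Omega=\{\Omega:\ \pi_\pm=1/2,\ \ P_{kk}>P_{k\ell}\text{ for }k\ne\ell,\ \ Q_{k\ell}=1/2\text{ for all }k,\ell\}.
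$$

Their Theorem 2 assumes that $S_+$, $S_-$ and $ac+bd$ are all at least $C\log n$, for a large constant $C$. It asserts that, for each $\epsilon>0$ and all large $n$, with probability at least $1-B_n$ we have $\hat{\mathbf z}(\mathbf e,\Omega)=\pm\mathbf z$ for every $\Omega\in\mathcal P_\Omega$. Here

$$
B_n=n\sum_{x=\pm1}\exp\Big\{-\frac{(\Delta_x-4\epsilon)^2}{8\Sigma_x}\Big\}+(2n^2+2n)\Big[\sum_{x=\pm1}\exp\Big\{-\frac{g^2\Delta_x^2}{16\Sigma_+}\Big\}+\exp\Big\{-\frac{g^2(ac+bd)}8\Big\}\Big].
$$

The main difficulty is that $\mathbf Q\equiv1/2$ removes the signs from both (2) and (4). The next proposition records this failure and three others.

**Proposition 1.** *Let $\gamma=3/4$, $a=\log^2n$ and $c=d=1/2$, and let $n\to\infty$ along multiples of 8. For $b\in\{0,a\}$, the three signal conditions eventually hold for every $C$, and $B_n\to0$. Nevertheless, the probability of recovering $\pm\mathbf z$ tends to zero in each of the following cases:*

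*(a) $b=a$, for $\hat{\mathbf z}$ and any $\Omega\in\mathcal P_\Omega$;*

*(b) $b=0$, for $\hat{\mathbf z}$ and the $\Omega\in\mathcal P_\Omega$ with $P_{++}=0.9$, $P_{--}=0.2$ and $P_{+-}=P_{-+}=0.1$;*

*(c) $b=0$, for $\hat{\mathbf z}$ and a suitable sequence of symmetric $\Omega\in\mathcal P_\Omega$;*

*(d) $b=0$, for $\hat{\mathbf z}_T$ with any $T$, and the $\Omega\in\mathcal P_\Omega$ with $P_{++}=1$, $P_{--}=1/2$ and $P_{+-}=P_{-+}=1/4$.*

The proof is in Appendix B. Part (a) shows that the one-step estimator must be allowed an initial parameter that uses the signs. Parts (b) and (c) show that symmetry and separation cannot simply be omitted, even when the communities are disconnected. Part (d) shows that inserting inner iterations does not restore the printed statement.

For symmetric $\Omega$, let $u_\pm=w(\pm1)-w(0)$ be the weights of positive and negative edges relative to non-edges. For $\delta>0$, define

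$$
\mathcal P^\delta=\{\Omega\text{ symmetric}:\ u_+\Delta_+\ge0,\ \ u_-\Delta_-\ge0,\ \ |u_+|+|u_-|\ge\delta\}.
$$

Neither weight may point in the wrong direction, and they may not both be close to zero. Members of $\mathcal P^\delta$ need not be near the true parameter, or even have the right order of sparsity.

**Theorem 1.** *Let $\delta>0$ and $C\ge(32/\delta)^2$. For every $n$, with the model and initial labels above, the following hold.*

*(a) If $S_+\ge C\log n$ and $S_-\ge C\log n$, then*

$$
\mathbb P\Big[\bigcap_{\Omega\in\mathcal P^\delta}\{\hat{\mathbf z}(\mathbf e,\Omega)=\pm\mathbf z\}\Big]\ \ge\ 1-6n\sum_{x=\pm1}\exp\Big(-\frac{3g^2S_x}{16}\Big)\ \ge\ 1-B_n.
$$

*(b) If $S_*:=2(a-b)^2/(a+b)\ge C\log n$, then with probability at least $1-6n\exp(-3g^2S_*/16)$, we have $\hat{\mathbf z}(\mathbf e,\Omega)=\pm\mathbf z$ for every symmetric $\Omega\in\mathcal P_\Omega$ with $u_+\ge\delta$.*

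The proof is in Appendix A. Both parts give strong consistency once $C$ also exceeds $16/(3g^2)$.

Part (a) is the corrected theorem. It covers $a=b$ and does not use the condition on $ac+bd$. Part (b) shows that the original choice $\mathbf Q\equiv1/2$, if symmetric and separated, works when connectivity is informative. It is an undirected, assortative result of the type of Theorem 3 in J. Wang et al. (2023), without their restriction on $b/a$.

**Remark 1.** A member of $\mathcal P^\delta$ can be chosen without knowing $a,b,c,d$. Take $P_{++}=P_{--}$ and $P_{+-}=P_{-+}$ in $(0,1)$, with within-to-between odds ratio $r\ge\exp(\delta)$. Keep $Q_{+-}=Q_{-+}=1/2$ and set $Q_{++}=Q_{--}=1-1/(2r)$. Then $u_-=0$ and $u_+=\log(2r-1)\ge\delta$. For such a start, the repair changes only the diagonal of $\mathbf Q$.

The implemented algorithm starts at $\widehat\Omega$ and runs inner iterations, so its parameters are only approximately symmetric. The argument tolerates this.

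**Theorem 2.** *Fix $\gamma$ and $\delta>0$. Suppose that $a\le m/2$ and $S_\pm\ge C\log n$ for a sufficiently large $C=C(\gamma,\delta)$. Then, with probability tending to one, $\hat{\mathbf z}_T(\mathbf e,\Omega)=\pm\mathbf z$ simultaneously for all $T\ge0$ and all $\Omega\in\mathcal P^\delta\cup\{\widehat\Omega\}$.*

The proof is in Appendix C. We do not claim the explicit bound $B_n$ in this setting.

## 5 Conclusion

The strong consistency theorem for the two-community BSBM fails for its printed class of initial parameters. For the class $\mathcal P^\delta$ it holds with a better bound, and it follows from the identity (5) and a tail bound for one row. The qualitative conclusion of Chen et al. (2026) therefore stands: with a suitable start, their estimator recovers communities that connectivity alone cannot reveal. We have not treated more than two communities, or initial labels computed from the same network.

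## Appendix A: Proof of Theorem 1

Replacing $\mathbf z$ by $-\mathbf z$ leaves the model unchanged, so assume $\gamma>1/2$. Then $\mathbf 1^\top\mathbf e=0$ and $\mathbf e^\top\mathbf z=gn$. For a function $f$ on $\{-1,0,1\}$, let $f(\mathbf A)$ denote its entrywise application to $\mathbf A$, and put

$$
\Delta(f)=\sum_xf(x)\Delta_x,\qquad \Sigma(f)=\sum_x|f(x)|\Sigma_x,\qquad S(f)=\Delta(f)^2/\Sigma(f).
$$

Note that $|\Delta(f)|\le\Sigma(f)$.

**Lemma 1.** *Suppose $|f|\le1$, $f(0)=0$ and $\Delta(f)>0$. Let $\mathbf y\in\{\pm1\}^n$ be fixed, with $\mathbf 1^\top\mathbf y=0$ and $\mathbf y^\top\mathbf z=\rho n>0$. Then, for each $i$,*

$$
\mathbb P\{z_i(f(\mathbf A)\mathbf y)_i\le\rho\Delta(f)/16\}\le3\exp\{-3\rho^2S(f)/16\}.
$$

*Proof.* Put $X_j=z_iy_jf(A_{ij})$, using an independent draw from $p$ in place of $A_{ii}$. These variables are independent, and their sum $X$ is at most $z_i(f(\mathbf A)\mathbf y)_i+1$. The numbers $z_iy_j$ sum to $\rho m$ over the community of $i$ and to $-\rho m$ over the other. Hence

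$$
\mu:=\mathbb EX=\rho\Delta(f)/2,\qquad V:=\sum_j\mathbb E|X_j|=\Sigma(f)/2.
$$

Let $\theta=\mu/V\in(0,1]$. Convexity on $[-1,0]$ and on $[0,1]$ gives $\exp(-\theta s)\le1-s\sinh\theta+|s|(\cosh\theta-1)$ for $|s|\le1$. Therefore

$$
\log\mathbb E\exp(-\theta X)\le V(\cosh\theta-1-\theta\sinh\theta)=-V\int_0^\theta s\cosh s\,ds\le-\theta\mu/2.
$$

By Markov's inequality, $\mathbb P(X\le\mu/8+1)\le\exp(\theta-3\theta\mu/8)$. Finally, $\exp(\theta)\le3$ and $\theta\mu=\rho^2S(f)/2$. ∎

*Proof of Theorem 1.* In part (a), let $\mathcal F$ consist of the two functions $f_\pm(x)=\operatorname{sign}(\Delta_\pm)I(x=\pm1)$, which have $S(f_\pm)=S_\pm$. In part (b), let $\mathcal F$ consist of $f(x)=|x|$, which has $S(f)=S_*$. In both cases $\Delta(f)>0$ on $\mathcal F$, and every parameter under consideration satisfies

$$
w=w(0)+\sum_{f\in\mathcal F}\lambda_ff,\qquad \lambda_f\ge0,\qquad \Lambda:=\sum_f\lambda_f\ge\delta.
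$$

We may assume $g^2S(f)\ge4\log(6n)$ for each $f\in\mathcal F$, since otherwise the asserted lower bound is negative. As $\Delta(f)\ge S(f)\ge C\log n$, this gives

$$
\Delta(f)>8,\qquad g\Delta(f)\ge\sqrt{g^2S(f)\cdot S(f)}\ge2\sqrt C\log n\ge\frac{64\log n}{\delta}. \tag{6}
$$

Apply Lemma 1 to every $i$, every $f\in\mathcal F$ and both $\mathbf y\in\{\mathbf e,\mathbf z\}$. Outside an event of probability at most $6n\sum_f\exp\{-3g^2S(f)/16\}$,

$$
z_i(f(\mathbf A)\mathbf e)_i>g\Delta(f)/16\quad\text{and}\quad z_i(f(\mathbf A)\mathbf z)_i>\Delta(f)/16\qquad\text{for all }i,f.
$$

This event does not depend on $\Omega$, and the remaining argument is deterministic.

Multiply these inequalities by $\lambda_f$ and sum over $f$. The constant $w(0)$ contributes nothing to $\mathbf W\mathbf e$ or $\mathbf W\mathbf z$, because $\mathbf e$ and $\mathbf z$ sum to zero. By (6),

$$
z_i(\mathbf W\mathbf e)_i\ge4\log n,\qquad z_i(\mathbf W\mathbf z)_i>\Lambda/2\qquad\text{for all }i.
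$$

Since $1-\tanh(s/2)\le2\exp(-s)$, the first inequality and (5) give

$$
\|\mathbf t-\mathbf z\|_\infty\le2n^{-4}. \tag{7}
$$

Both $\hat p$ and $\hat q$ sum to one, so $\min w\le0\le\max w$. Thus $\|w\|_\infty\le\max w-\min w\le2\Lambda$. For every $j$ it follows that

$$
z_j(\mathbf W\mathbf t)_j\ge z_j(\mathbf W\mathbf z)_j-n\|w\|_\infty\|\mathbf t-\mathbf z\|_\infty>\Lambda/2-4\Lambda n^{-3}\ge0.
$$

By (5), $\hat{\mathbf z}=\mathbf z$.

To compare with $B_n$, note that (1) gives $3S_x\ge\Delta_x^2/\Sigma_+$ for $x=\pm1$, and that $6n\le2n^2+2n$. ∎

## Appendix B: Proof of Proposition 1

For $b\in\{0,a\}$, the quantities $|\Delta_\pm|$, $\Sigma_\pm$ and $ac+bd$ are positive constant multiples of $\log^2n$. This gives the signal conditions and $B_n\to0$. Let $G_{ij}=|A_{ij}|$. By the binomial Chernoff bound, all degrees are at most $\log^3n$ with probability tending to one.

**(a)** Since $\mathbf Q\equiv1/2$, the estimator depends on $\mathbf A$ only through $\mathbf G$, which is an Erdős–Rényi graph when $a=b$. There are $\binom m{\gamma m}^2$ balanced labelings $\mathbf z'$ with $\mathbf e^\top\mathbf z'=gn$. The node permutations that preserve $\mathbf e$ act transitively on these labelings and preserve the law of $\mathbf G$. The events $\{\hat{\mathbf z}=\pm\mathbf z'\}$ are therefore equally likely. They are also disjoint, so $\mathbb P(\hat{\mathbf z}=\pm\mathbf z)\le\binom m{\gamma m}^{-2}$.

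**(b)** Under the degree bound, (2) gives $\log(\tau_{i+}/\tau_{i-})=-m\log8+O(\log^3n)$ for all $i$. Uniformly in $j$, the criterion in (4) is then $n\log0.9+o(n)$ for $\ell=+1$ and $n\log0.8+o(n)$ for $\ell=-1$. All nodes receive the same label.

**(c)** Choose $P_{++}=P_{--}=1-P_{+-}=1-P_{-+}$, with $\omega=\log(P_{++}/P_{+-})>0$. Then $\mathbf W=\omega(2\mathbf G-\mathbf 1\mathbf 1^\top)$, and (5) gives

$$
\lim_{\omega\to0}\omega^{-2}\mathbf W\mathbf t=2\mathbf G^2\mathbf e-(\mathbf 1^\top\mathbf G\mathbf e)\mathbf 1.
$$

Under the degree bound, the entries of $2\mathbf G^2\mathbf e$ have absolute value at most $2\log^6n$. The scalar $\mathbf 1^\top\mathbf G\mathbf e=\sum_{i<j}G_{ij}(e_i+e_j)$ is a sum of independent bounded variables, with variance of order $n\log^2n$. By the central limit theorem, its absolute value exceeds $2\log^6n$ with probability tending to one. All entries of the limit then have the same strict sign. For each $n$ there are finitely many graphs, so one sufficiently small $\omega_n$ makes $\hat{\mathbf z}$ constant on all such graphs.

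**(d)** Each node $i$ has a non-neighbor $j$ with $e_j=+1$ in the other community. As $F_{++}(0)=0$, we get $\tau_{i+}=0$ for all $i$. Hence $\pi_+=0$ in all later iterations, whatever parameters are assigned to the empty class. The criteria in (4) then depend on $j$ only through its *signed degree*, the pair counting its positive and negative edges. It suffices to find two nodes in different communities with equal signed degrees.

Select $\lceil\log^5n\rceil$ nodes from each community and match them across communities. With probability tending to one, no edge joins two selected nodes. Their signed degrees toward the unselected nodes are i.i.d. By Markov's inequality, each lies with probability at least $1/2$ in a fixed set of $O(\log^4n)$ values. By Cauchy–Schwarz, each matched pair agrees with probability at least a constant times $\log^{-4}n$. The pairs are independent, so some pair agrees with probability tending to one. ∎

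## Appendix C: Proof of Theorem 2

Again take $\gamma>1/2$. Constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\gamma$. The assumptions give $\Sigma_\pm\ge\log n$ and $\Sigma_0\ge n$.

### C.1 Two reference parameters

For $\rho\in\{g^2,g\}$, define

$$
p_\rho(x)=\frac{\Sigma_x+\rho\Delta_x}{2n},\qquad q_\rho(x)=\frac{\Sigma_x-\rho\Delta_x}{2n}.
$$

Let $\bar\Omega_0$ be the symmetric parameter with laws $(p_{g^2},q_{g^2})$. Let $\bar\Omega_1$ be the truncation of the one with laws $(p_g,q_g)$. Both have block laws $\bar F_{k\ell}(x)\gtrsim\Sigma_x/n$. For a truncated entry this follows from $\bar F_{kk}(\pm1)\ge a/(2n)$ and (1). We claim that the log-likelihood ratio $w$ of each satisfies

$$
\|w-w(0)\|_\infty=O(\Delta_+/a),\qquad \Delta(w)\gtrsim\Delta_+^2/a. \tag{8}
$$

Without truncation, $w(x)=2\operatorname{artanh}(\rho\Delta_x/\Sigma_x)$ has the sign of $\Delta_x$, and $|w(x)|\asymp|\Delta_x|/\Sigma_x$. So $\Delta(w)\gtrsim S_+\ge\Delta_+^2/(3a)$. It remains to check that $|\Delta_x|/\Sigma_x\le2\Delta_+/a$.

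- For $x=1$, use $\Sigma_+\ge a$.
- For $x=0$, use $|\Delta_0|=2(a-b)\le2\Delta_+$ and $\Sigma_0\ge a$.
- For $x=-1$ and $c\le1/2$, use $|\Delta_-|\le\Delta_+$ and $\Sigma_-\ge a/2$. If $c>1/2$, then $2\Delta_+/a\ge1$.

Truncation occurs only if $\gamma ac<(1-\gamma)bd$, which implies $ac<bd$. In that case $w(\pm1)-w(0)=\beta-\log(1\mp\bar d)$. Here $\beta$ is the log odds ratio of $\{\gamma a+(1-\gamma)b\}/m$ to $\{\gamma b+(1-\gamma)a\}/m$, and

$$
\bar d=\frac{\gamma bd-(1-\gamma)ac}{\gamma b+(1-\gamma)a}\le\gamma.
$$

Since $a\le m/2$, we have $\beta\asymp(a-b)/a$. The numerator of $\bar d$ lies in $[gbd,bd]$, so $\bar d\asymp(ac+bd)/a$. Using $-\log(1-\bar d)\ge\log(1+\bar d)$, we get

$$
\Delta(w)\ge2\beta(a-b)+2(ac+bd)\log(1+\bar d).
$$

Both parts of (8) now follow from (1).

By (8), the function $f=(w-w(0))/\|w-w(0)\|_\infty$ has $\Delta(f)\gtrsim\Delta_+$ and $\Sigma(f)\le4a$. Hence $S(f)\gtrsim S_+$, and also $\Delta(w)\gtrsim S_+$. For large $C$, Lemma 1 shows that, with probability tending to one, both reference parameters satisfy

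$$
z_i(\mathbf W\mathbf e)_i\ge2\log n,\qquad z_i(\mathbf W\mathbf z)_i\ge2\log n\qquad\text{for all }i. \tag{9}
$$

Moreover $\|w\|_\infty\le\max w-\min w=O(1)$, because $\Delta_+\le2a$.

### C.2 The iterates stay near the reference parameters

Let $r_n=\sqrt{\log n}/n$. Besides (9) and the event used for Theorem 1(a), we use two events whose probabilities tend to one.

First, every row of $\mathbf A$ has at most $3\Sigma_x$ entries equal to $x$. This is trivial for $x=0$. For $x=\pm1$, the count $D$ in a row has mean at most $\Sigma_x/2$, so

$$
\mathbb P(D>3\Sigma_x)\le\exp(-3\Sigma_x)\,\mathbb E\exp(D)\le\exp(-2\Sigma_x)\le n^{-2}.
$$

Second, the frequencies (3) computed from $\tau_{ik}=I(e_i=k)$ are within $r_n$ of $p_{g^2}$ on diagonal blocks and of $q_{g^2}$ on the others. Likewise, those computed from $\tau_{ik}=I(z_i=k)$ are within $r_n$ of $p_g$ and $q_g$. This follows from Chebyshev's inequality, since each frequency has bias $O(1/n)$ and variance $O(n^{-2})$.

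Work on all these events, with $n$ large. Call $\tau$ *accurate* if $\|\mathbf t-\mathbf z\|_\infty\le1/n$. Call $\Omega$ *close* if $|\log(\pi_+/\pi_-)|\le1$ and $\max_{k,\ell,x}|F_{k\ell}(x)-\bar F_{k\ell}(x)|\le4r_n$ for one of the two reference parameters. In particular, $\widehat\Omega$ is close. A close parameter has $|\log(F_{k\ell}(x)/\bar F_{k\ell}(x))|=O(\sqrt{\log n}/\Sigma_x)$, so

$$
\max_i\sum_j\max_{k,\ell}\big|\log F_{k\ell}(A_{ij})-\log\bar F_{k\ell}(A_{ij})\big|=O(\sqrt{\log n}). \tag{10}
$$

Three implications follow.

1. *An E-step from a close parameter is accurate.* By (9) and (10), $z_i\log(\tau_{i+}/\tau_{i-})\ge2\log n-O(\sqrt{\log n})$ for all $i$.

2. *An M-step from an accurate $\tau$ is close.* Replacing $I(z_i=k)$ by $\tau_{ik}$ changes (3) by $O(1/n)$, so the frequencies are within $2r_n$ of $(p_g,q_g)$. Truncation fixes $P=F(1)+F(-1)$ and acts on $R=F(1)-F(-1)$. On the diagonal it applies the 1-Lipschitz map $R\mapsto\max(R,0)$. Off the diagonal it resets one of $R_{+-},R_{-+}$ to zero only when zero lies between them. Thus $P$, $R$ and $F(\pm1)=(P\pm R)/2$ all end within $4r_n$ of their values under $\bar\Omega_1$.

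3. *The update (4) from an accurate $\tau$ and a close parameter returns $\mathbf z$.* Let $\mathbf W$ belong to the corresponding reference parameter. By (9), (10) and the symmetry of $\mathbf A$, the true label of node $j$ wins by at least
$$z_j(\mathbf W\mathbf z)_j-\|w\|_\infty-O(\sqrt{\log n})>0.$$

The first E-step is accurate, by (7) if $\Omega\in\mathcal P^\delta$ and by the first implication if $\Omega=\widehat\Omega$. By induction, all later posteriors are accurate and all later parameters are close. The third implication then covers every case except $T=0$ with $\Omega\in\mathcal P^\delta$, which is Theorem 1(a). ∎
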